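# A Pythagorean Theorem for the Lyapunov Functional: A Renorming Characterization and an Example Beyond Complex Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hybrid algorithms in a smooth Banach space $E$ use the Lyapunov functional $\varphi$ in place of a squared distance. For a closed subspace $Y$, this paper compares $\varphi(x,y)$ with $\operatorname{dist}(x-y,Y)^2+\|(Jx-Jy)|_Y\|^2$, to which it is equal in a Hilbert space. The two quantities are comparable for some equivalent smooth norm if and only if $E$ is a UMD space and both $Y$ and $E/Y$ are isomorphic to Hilbert spaces. In that case, for every $\delta\in(0,1)$, a renorming and a change of variables make $\varphi$ a squared Hilbert distance up to factors $1\pm\delta$. A separable space with these properties is constructed which is not uniformly curved, and hence is not isomorphic to a subquotient of any $\theta$-Hilbertian space. For the norms constructed, Pisier's modulus of curvature stays above a multiple of $\delta$, and this order is optimal.

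*Keywords:* Lyapunov functional, Generalized projection, Retraction, UMD space, Twisted Hilbert space, Complex interpolation.

*2010 MSC:* 46B03, 46B20, 46B70, 47H05, 47H09.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$. The Lyapunov functional of $E$ is
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
It leads to two substitutes for the metric projection. The generalized projection [2] is defined for closed convex sets. The sunny generalized nonexpansive retraction [3, 4] is defined for sets whose image under $J$ is closed and convex.

Aibinu [1] used $\varphi$ in a monotone hybrid algorithm for a maximal monotone operator and a family of generalized nonexpansive mappings. The argument there takes the variables of $\varphi$ in both orders, and it applies the second kind of projection to convex sets. Both steps are valid in a Hilbert space, but neither is automatic elsewhere. This raises the question of how closely $\varphi$ and its two projections can imitate Hilbert geometry, and what such an imitation implies about the space.

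For a closed subspace $Y$ of a Hilbert space, the Pythagorean theorem reads
$$\|x-y\|^2=\|P_{Y^\perp}x-P_{Y^\perp}y\|^2+\|P_Yx-P_Yy\|^2. \tag{1.1}$$
In a Banach space, let $Q:E\to E/Y$ be the quotient mapping and put
$$Ux=(Qx,\;Jx|_Y)\in (E/Y)\oplus_2Y^*. \tag{1.2}$$
If $E$ is also reflexive and strictly convex, then $U$ is a bijection, by a theorem of Beurling and Livingston from 1962 [5]. Its first coordinate determines the sunny generalized nonexpansive retraction onto $J^{-1}(Y^\perp)$. Its second determines the generalized projection onto $Y$. Similar mixed coordinates are used in information geometry [6]. The counterpart of (1.1) is therefore
$$C^{-1}\|Ux-Uy\|^2\le\varphi(x,y)\le C\|Ux-Uy\|^2,\qquad x,y\in E. \tag{1.3}$$

When $Y=\{0\}$ or $Y=E$, Kwapień's theorem [7] shows that (1.3) forces $E$ to be isomorphic to a Hilbert space. A space is called *twisted Hilbert* if it has a subspace $Y$ such that $Y$ and $E/Y$ are isomorphic to Hilbert spaces. Nontrivial examples were found by Enflo, Lindenstrauss and Pisier [8] and by Kalton and Peck [9]. The Kalton–Peck space has the UMD property (see [10]), while some twisted Hilbert spaces do not [11] (see also [12]).

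Estimates such as (1.3), with another change of variables, are familiar in $L_p$ for $1<p<\infty$. On the unit sphere of $L_p$, the functional $\varphi$ is comparable to the squared distance between images under the Mazur map (see [13] for the scalar inequality, and [14] for approximate symmetry). The Mazur map comes from complex interpolation. Daher [15] obtained uniform homeomorphisms between spheres of uniformly convex interpolation spaces, and bi-Hölder versions for arcwise $\theta$-Hilbertian spaces appear in [16]. Pisier [17] characterized the subquotients of $\theta$-Hilbertian spaces, up to isomorphism, by the power decay of a modulus of curvature. Recently a superreflexive space was constructed whose sphere does not embed uniformly into a Hilbert space [18]. These results leave open the possibility that a sufficiently Euclidean $\varphi$ always comes from interpolation.

This study has two goals. The first is to determine when (1.3) holds after renorming. Theorem 3.4 shows that this happens exactly when $E$ is UMD and $Y$, $E/Y$ are isomorphic to Hilbert spaces, and that $C$ can then be taken arbitrarily close to $1$. The second is to show that even this almost exact Euclidean behaviour need not come from interpolation. The example is given in Theorem 3.6 and Corollary 3.7.

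The proofs borrow several ideas. The link between UMD and separately convex functions is Burkholder's [19], and bimartingales were studied by Aumann and Hart [20]. The use of two successive envelopes follows Lasry and Lions [21]. The passage from saddle functions to convex functions is Rockafellar's [22]. In the example, the effect of changing the root of a tree is used as in Pytlik and Szwarc [23], the logarithmic cutoff is suggested by [9], and the choice of radii is a form of concentration-compactness [24].

## 2. Preliminaries

Throughout, $Y$ is a closed subspace of a real Banach space $E$, and $Y^\perp\subset E^*$ is its annihilator. For each $v\in Y^*$, fix an extension $\hat v\in E^*$ of the same norm. Note that
$$|\langle x,x^*\rangle|\le\|Qx\|\,\|x^*\|,\qquad x\in E,\ x^*\in Y^\perp. \tag{2.1}$$

A space is smooth if its norm is Gâteaux differentiable away from $0$. Then $2J$ is the derivative of $\|\cdot\|^2$, and
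$$(\|x\|-\|y\|)^2\le\varphi(x,y)\le(\|x\|+\|y\|)^2 .$$
A subscript on $\varphi$ indicates another space.

All probability spaces are finite, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Martingales have finite length and a constant initial value. The final value of $(X_n)$ is written $X$. In a smooth space,
$$\sum_n\mathbb E\,\varphi(X_n,X_{n-1})=\mathbb E\|X\|^2-\|X_0\|^2. \tag{2.2}$$

**Definition 2.1. Projections:** Let $E$ be reflexive, smooth and strictly convex. For $x\in E$ and $v\in Y^*$, the function $y\mapsto\|x+y\|^2-2\langle y,v\rangle$ has a unique minimizer on $Y$. Hence there is exactly one point $p=p(x,v)$ with
$$Qp=Qx,\qquad Jp|_Y=v .$$
Put $\Pi x=p(0,Jx|_Y)$ and $Rx=p(x,0)$. By the variational characterizations in [2, 3], $\Pi$ is the generalized projection onto $Y$ and $R$ is the sunny generalized nonexpansive retraction onto $J^{-1}(Y^\perp)$.

The duality mapping of $E/Y$ sends $Qx$ to $JRx$, and that of $Y^*$ sends $Jx|_Y$ to $\Pi x$. Therefore
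$$\varphi(Rx,Ry)=\varphi_{E/Y}(Qx,Qy),\qquad \varphi(\Pi x,\Pi y)=\varphi_{Y^*}(Jy|_Y,Jx|_Y). \tag{2.3}$$

**Definition 2.2. UMD and bimartingales:** The space $E$ is UMD if there is $\beta$ such that
$$\Big\|\sum_{n\in S}\xi_n\Big\|_2\le\beta\Big\|\sum_n\xi_n\Big\|_2$$
for all $E$-valued martingale difference sequences $(\xi_n)$ and all sets $S$ of indices. This property is an isomorphic invariant, holds in Hilbert spaces and passes to duals [25].

A *bimartingale* is a pair of martingales $(X_n,V_n)$ on one filtration such that, for every $n$, at least one of $X_n-X_{n-1}$ and $V_n-V_{n-1}$ vanishes identically. By inserting trivial steps, any two bimartingales can be made to move their first and second components at the same times.

**Definition 2.3. Modulus of curvature** [17]**:** For $0<\eta<1$, consider all real square matrices $T$ whose absolute row and column sums are at most $1$ and whose Euclidean operator norm is at most $\eta$. Let $\Delta_E(\eta)$ be the supremum of their norms on $\ell_2^n(E)$, where $n$ is the size of $T$. The space is *fully curved* if $\Delta_E(\eta)<1$ for all $\eta<1$. It is *uniformly curved* if $\Delta_E(\eta)\to0$ as $\eta\to0$.

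The following three known results will be used.

**Lemma 2.4** ([7])**.** *Suppose that $\mathbb E\|\sum\varepsilon_nx_n\|^2$ and $\sum\|x_n\|^2$ are uniformly comparable for all finite sequences in a Banach space, where the $\varepsilon_n$ are independent random signs. Then the space is isomorphic to a Hilbert space.*

**Lemma 2.5** ([17])**.** *Let $\theta>0$. If $E$ is isomorphic to a quotient of a subspace of a $\theta$-Hilbertian space, regarded as a real space, then $\Delta_E(\eta)=O(\eta^\theta)$.*

Here $\theta$-Hilbertian has the wide meaning of [17]. It includes every complex interpolation space $[E_0,H]_\theta$ with $H$ a Hilbert space.

**Lemma 2.6** ([26])**.** *For infinitely many $d$ there are $d$-regular bipartite graphs of arbitrarily large girth whose $n\times n$ biadjacency matrix $\sigma$ satisfies $\|\sigma-\frac dn\mathbf 1\|\le2\sqrt{d-1}$, where $\mathbf 1$ is the matrix of ones.*

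One more elementary fact is needed.

**Lemma 2.7.** *Let $E$ be smooth, and suppose that $\varphi(x,y)\le C\varphi(y,x)$ for all $x,y$. Then, for $\|x\|\le1$ and $\|k\|\le3$,*
$$(\|k\|/3)^{1+C}\le\varphi(x+k,x)\le25(\|k\|/3)^{1+1/C}. \tag{2.4}$$
*In particular, $E$ is uniformly convex and uniformly smooth.*

*Proof.* For $\|h\|=1$ put $g(t)=\varphi(x+th,x)$. Since $\varphi(x,x+th)=tg'(t)-g(t)$,
$$(1+1/C)g(t)\le tg'(t)\le(1+C)g(t).$$
Thus $g(t)/t^{1+1/C}$ is nondecreasing and $g(t)/t^{1+C}$ is nonincreasing for $t>0$. As $1\le g(3)\le25$, this gives (2.4). The last assertion follows from
$$\|x+k\|^2+\|x-k\|^2-2\|x\|^2=\varphi(x+k,x)+\varphi(x-k,x).\qquad\square$$

## 3. Main Results

**Definition 3.1.** Suppose that $Y$ and $E/Y$ carry equivalent Hilbert norms. Denote these, and the dual Hilbert norm on $Y^*$, by $|\cdot|$. Put
$$\omega(x,v)=|Qx|^2+|v|^2,\qquad x\in E,\ v\in Y^*.$$
For $M>0$, an *$M$-pairing* is a function $F:E\times Y^*\to\mathbb R$, bounded on bounded sets, such that:

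(F1) $F(x+y,v)=F(x,v)+\langle y,v\rangle$ for all $y\in Y$;

(F2) $F$ is odd in each variable, and $F(tx,tv)=t^2F(x,v)$ for $t>0$;

(F3) both $M\omega+F$ and $M\omega-F$ are convex in each variable separately.

The partial functions in (F3) are convex and locally bounded, hence continuous. Their sum is differentiable, so each is Gâteaux differentiable. Thus $F$ has partial derivatives $F_x\in E^*$ and $F_v\in Y$.

**Lemma 3.2.** *Let $F$ be an $M$-pairing, let $0<\delta<1$, and put $\tau=\delta/(2M)$. Define*
$$L(x,v)=|Qx|^2+2\tau F(x,v)-|v|^2,\qquad \|x\|_\delta^2=\max_{v\in Y^*}L(x,v).$$
*The maximum is attained at a unique point $v(x)$, and $\|\cdot\|_\delta$ is an equivalent smooth norm. For this norm, $Y$ and $E/Y$ are Hilbert spaces, $2Jx=L_x(x,v(x))$, and*
$$(1-\delta)\|Ux-Uy\|^2\le\varphi(x,y)\le(1+\delta)\|Ux-Uy\|^2,\qquad x,y\in E. \tag{3.1}$$
*Moreover, with $\Lambda x=F_v(x,0)$,*
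$$|Qx|^2+\frac{\tau^2}{1+\delta}|\Lambda x|^2\le\|x\|_\delta^2\le|Qx|^2+\frac{\tau^2}{1-\delta}|\Lambda x|^2. \tag{3.2}$$

*Proof.* **Step 1: The norm.** Write $a\sim b$ for $(1-\delta)b\le a\le(1+\delta)b$. By (F3),
$$L(x+h,v)-L(x,v)-\langle h,L_x(x,v)\rangle\sim|Qh|^2, \tag{3.3}$$
$$L(x,v)+\langle L_v(x,v),k\rangle-L(x,v+k)\sim|k|^2. \tag{3.4}$$
In particular, $L(x,\cdot)$ is continuous and strongly concave, so $v(x)$ exists and is unique. Taking $v=0$ in (3.4) and maximizing over $k$ gives (3.2).

The function $f(x)=\max_vL(x,v)$ is nonnegative, convex, even and homogeneous of degree two. Hence $\|\cdot\|_\delta=\sqrt f$ is a seminorm. By (F3),
$$|F(x,v)-\langle\Lambda x,v\rangle|\le M|v|^2,$$
so $\Lambda$ is bounded on the unit ball. By (3.2), the seminorm is continuous.

For $y\in Y$ one has $F(y,v)=\langle y,v\rangle$, and so $\|y\|_\delta=\tau|y|$. Also $\|x\|_\delta\ge|Qx|$. Given $x$, choose $y\in Y$ with $\|x-y\|\le2\|Qx\|$. Then $\|x-y\|$ is bounded by a fixed multiple of $\|x\|_\delta$. So is $\tau|y|\le\|x\|_\delta+\|x-y\|_\delta$. Thus $\|\cdot\|_\delta$ is an equivalent norm.

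By (F1), $\Lambda(x-\Lambda x)=0$. Hence (3.2) gives $\|x-\Lambda x\|_\delta=|Qx|$, and the new quotient norm is $|\cdot|$.

**Step 2: The estimate.** For $x,y\in E$,
$$\begin{aligned}f(x)-f(y)-\langle x-y,L_x(y,v(y))\rangle
&=\big[L(x,v(x))-L(x,v(y))\big]\\
&\quad+\big[L(x,v(y))-L(y,v(y))-\langle x-y,L_x(y,v(y))\rangle\big].\end{aligned}$$
Since $L_v(x,v(x))=0$, (3.3) and (3.4) give
$$f(x)-f(y)-\langle x-y,L_x(y,v(y))\rangle\sim|v(x)-v(y)|^2+|Q(x-y)|^2. \tag{3.5}$$
Thus $L_x(y,v(y))$ is a subgradient of $f$ at $y$, and $v(\cdot)$ is continuous.

Fix $h$ and put $v_t=v(y+th)$. For $0<t\le s$, convexity gives
$$\frac{f(y+th)-f(y)}t\le\frac{L(y+th,v_t)-L(y,v_t)}t\le\frac{L(y+sh,v_t)-L(y,v_t)}s .$$
Let $t\to0$ and then $s\to0$. It follows that $f$ is Gâteaux differentiable, with derivative $2Jy=L_x(y,v(y))$.

By (F1), $Jy|_Y=\tau v(y)$. The new norm on $Y^*$ is $|\cdot|/\tau$, so (3.5) is (3.1). $\square$

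The next lemma does not require Hilbert spaces.

**Lemma 3.3.** *Let $E$ be reflexive, smooth and strictly convex, and suppose that*
$$\varphi(x,y)\le C\big(\varphi(Rx,Ry)+\varphi(\Pi x,\Pi y)\big),\qquad x,y\in E. \tag{3.6}$$
*If $Y$ and $E/Y$ are UMD, then $E$ is UMD.*

*Proof.* With $p=p(x,v)$, define
$$K(x,v)=2\langle x,Jp\rangle-\|p\|^2=\|p\|^2+2\langle x-p,v\rangle .$$
Put $p'=p(x',v)$ and $p''=p(x,v')$. Direct substitution, followed by (3.6) and (2.3), gives
$$0\le K(x',v)-K(x,v)-2\langle x'-x,Jp\rangle=\varphi(p',p)\le C\varphi_{E/Y}(Qx',Qx),$$
$$0\le K(x,v)+2\langle x-p,v'-v\rangle-K(x,v')=\varphi(p,p'')\le C\varphi_{Y^*}(v',v).$$

Apply these estimates along a bimartingale $(X_n,V_n)$ in $E\times Y^*$ with $X_0=0$. The linear terms have mean zero, and $K(0,V_0)=-\|V_0\|^2$. By (2.2),
$$|\mathbb EK(X,V)|\le(C+1)\big(\|QX\|_2^2+\|V\|_2^2\big).$$
Taking $y=0$ in (3.6) gives $\|p\|^2\le C(\|Qx\|^2+\|v\|^2)$. Since $Jp-\hat v\in Y^\perp$, (2.1) gives
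$$|K(x,v)-2\langle x,\hat v\rangle|\le2\|Qx\|(\|p\|+\|v\|)+\|p\|^2 .$$
Consequently there is $C_1$, depending only on $C$, such that
$$|\mathbb E\langle X,\hat V\rangle|\le C_1\big(\|QX\|_2^2+\|V\|_2^2\big). \tag{3.7}$$

Now let $W=\sum\xi_n$ be a sum of martingale differences with $\|W\|_2=1$. Put $W'=\sum_{n\in S}\xi_n$ and $W''=W-W'$. Let $\Phi$ be an $E^*$-valued random variable, measurable at the final time, with $\|\Phi\|_2\le1$. Write $\Phi|_Y=V'+V''$, where $V'$ is the sum of the martingale differences of $\Phi|_Y$ with indices in $S$.

Since $E/Y$ and $Y^*$ are UMD, the $L_2$ norms of $QW'$, $QW''$, $V'$ and $V''$ are bounded by a constant. The variable $\Phi_0=\Phi-\widehat{V'}-\widehat{V''}$ takes values in $Y^\perp$, and
$$\mathbb E\langle W',\Phi\rangle=\mathbb E\langle W,\widehat{V'}\rangle-\mathbb E\langle W'',\widehat{V'}\rangle+\mathbb E\langle W',\widehat{V''}\rangle+\mathbb E\langle W',\Phi_0\rangle .$$
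The first term is bounded by the Cauchy–Schwarz inequality, and the last by (2.1). The two middle terms are bounded by (3.7), because $(W'',V')$ and $(W',V'')$ are final values of bimartingales. Taking the supremum over $\Phi$ bounds $\|W'\|_2$. $\square$

**Theorem 3.4.** *Let $E$ be a real Banach space and $Y$ a closed subspace. The following are equivalent, where $J$, $\varphi$ and $U$ always refer to the norm under consideration.*

*(i) $E$ is UMD, and $Y$ and $E/Y$ are isomorphic to Hilbert spaces.*

*(ii) $E$ has an equivalent smooth norm for which (1.3) holds with some constant $C$.*

*(iii) For every $\delta\in(0,1)$, $E$ has an equivalent uniformly convex and uniformly smooth norm for which $Y$ and $E/Y$ are Hilbert spaces, $U$ is a bijection onto the Hilbert space $(E/Y)\oplus_2Y^*$, and (3.1) holds.*

*Proof.* Clearly (iii) implies (ii). Steps 1–3 show that (i) implies (iii), and Step 4 shows that (ii) implies (i).

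**Step 1: An estimate for bimartingales.** Assume (i), fix Hilbert norms as in Definition 3.1, and put $F_0(x,v)=\langle x,\hat v\rangle$.

Let $(X_n,V_n)$ be a bimartingale in $E\times Y^*$ starting at $(x,v)$. Let $S$ be the set of times at which $V_n$ moves. With $\mathbb E_n$ denoting conditional expectation, set
$$V^\sharp=\mathbb E\hat V+\sum_{n\in S}(\mathbb E_n-\mathbb E_{n-1})\hat V .$$
Then $V^\sharp|_Y=V$ and $\|V^\sharp\|_2\le(1+2\beta)\|V\|_2$, where $\beta$ is the UMD constant of $E^*$. Since $X_n$ does not move at times in $S$,
$$\mathbb E\langle X,V^\sharp\rangle=\langle x,\mathbb E\hat V\rangle .$$
Both $\hat V-V^\sharp$ and $\mathbb E\hat V-\hat v$ lie in $Y^\perp$. By (2.1),
$$|\mathbb EF_0(X,V)-F_0(x,v)|\le(4+2\beta)\|QX\|_2\|V\|_2\le M\,\mathbb E\,\omega(X,V), \tag{3.8}$$
where $M$ does not depend on the bimartingale.

**Step 2: Two envelopes.** Let $(A,B)$ range over the final values of bimartingales starting at $(0,0)$. Define
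$$F_1(x,v)=\sup_{(A,B)}\mathbb E\,(F_0-M\omega)(x+A,v+B),$$
$$F_2(x,v)=\inf_{(A,B)}\mathbb E\,(F_1+2M\omega)(x+A,v+B).$$
The trivial bimartingale and (3.8) give
$$F_0-M\omega\le F_1\le F_0,\qquad F_0\le F_2\le F_0+2M\omega .$$
Both envelopes inherit (F1) from $F_0$, because $\mathbb EB=0$.

A bimartingale may begin with a symmetric step in either variable and then follow arbitrary bimartingales on the two branches. Hence $F_1$ is midpoint concave and $F_2$ is midpoint convex in each variable. Being bounded on bounded sets, they are separately concave and separately convex, respectively.

Since $\omega$ is a quadratic form and $A$, $B$ have mean zero,
$$(F_2-2M\omega)(x,v)=\inf_{(A,B)}\big[\mathbb EF_1(x+A,v+B)+2M\,\mathbb E\,\omega(A,B)\big].$$
This is an infimum of separately concave functions, so it is separately concave. Therefore $F_3=F_2-M\omega$ satisfies (F1) and (F3). For some $M'$ it also satisfies
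$$|F_3(x,v)|\le M'(\|x\|^2+|v|^2). \tag{3.9}$$

**Step 3: Symmetrization.** The functions satisfying (F1), (F3) and (3.9) form a nonempty convex set, compact for pointwise convergence. This set is preserved by the commuting continuous linear maps that send $F$ to
$$-F(-x,v),\qquad -F(x,-v),\qquad t^{-2}F(tx,tv)\quad(t>0).$$
The Markov–Kakutani theorem provides a common fixed point, which is an $M$-pairing.

Lemma 3.2 gives a norm satisfying (3.1). The quantity $\|Ux-Uy\|$ is symmetric in $x$ and $y$, so this norm is uniformly convex and uniformly smooth by Lemma 2.7. By Definition 2.1, $U$ is bijective. This proves (iii).

**Step 4: The converse.** Assume (ii). By Lemma 2.7, $E$ is uniformly convex and uniformly smooth. Apply (1.3) to the pairs $(Rx,Ry)$ and $(\Pi x,\Pi y)$. By (2.3), each of $\varphi_{E/Y}$ and $\varphi_{Y^*}$ is within a factor $C$ of the squared norm distance.

Identity (2.2), applied to sums with random signs, verifies the hypothesis of Lemma 2.4 in both spaces. Thus $E/Y$ and $Y$ are isomorphic to Hilbert spaces. The same comparisons turn (1.3) into (3.6), with constant $C^2$. By Lemma 3.3, $E$ is UMD. $\square$

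The example rests on the following lemma. Its essential feature is that $M$ does not depend on the degree.

**Lemma 3.5.** *There is an absolute constant $M$ with the following property. For every $d\ge2$ there is $g(d)$ such that, whenever a finite connected bipartite graph has vertex classes $I,I'$, biadjacency matrix $\sigma$, degrees at most $d$ and girth greater than $g(d)$, there is a continuous function $G:\ell_2(I)\times\ell_2(I')\to\mathbb R$ satisfying:*

*(a) $G$ is smooth away from $0$, odd in each variable and homogeneous of degree two;*

*(b) the functions $M(|u|^2+|v|^2)\pm G(u,v)$ are convex in each variable separately;*

*(c) $\dfrac{\partial G}{\partial v_j}(e_i,0)=\sigma_{ij}$ and $\dfrac{\partial G}{\partial u_i}(0,e_j)=0$ for all $i\in I$ and $j\in I'$.*

*Proof.* Below, $C$ denotes absolute constants and $C_d$ denotes constants depending only on $d$.

**Step 1: Definition of $G$.** Regard $z=(u,v)$ as a function on the vertices. For a set $S$ of vertices, let $z_S$ be the restriction of $z$, and put
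$$m_S(z)=\sum_{w\in S}z_w^2,\qquad m=m_{I\cup I'}.$$
These polynomials will also be evaluated at complex vectors. Edges are written $ij$ with $i\in I$ and $j\in I'$. Let $B(w,r)$ denote a closed ball in the graph, and let $H_{ij}$ be the set of vertices closer to $i$ than to $j$.

Put
$$\psi(s)=\frac1d\sum_{l=1}^d\big(1-e^{-2^ls}\big),\qquad\rho(s)=\frac{\psi(s)}s .$$
The function $\rho$ is entire, and $\psi(1)\ge1/2$. The sums $\sum_l(2^ls)^ke^{-2^ls}$, for $k=1,2$, are bounded uniformly in $s\ge0$. Hence
$$0\le\psi(s)\le1,\qquad|s\psi'(s)|+|s^2\psi''(s)|\le C/d,\qquad s\ge0. \tag{3.10}$$

Define
$$\chi_{ij}^S=\frac{m_{S\cap H_{ij}}}{m}\,\rho\Big(\frac{m_S}m\Big).$$
Let $N$ be an integer, to be chosen in terms of $d$. Put $r_n=3^n$ and $g(d)=4\cdot3^N$, and set
$$G_n(z)=\sum_{ij}z_iz_j\,\chi_{ij}^{B(i,2r_n)}(z),\qquad G=\frac1{N\psi(1)}\sum_{n=1}^NG_n,\qquad G(0)=0 .$$
The first sum is over the edges. Continuity and (a) are immediate. Property (c) holds because $i\in H_{ij}$ and $j\notin H_{ij}$.

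For (b), it suffices to prove
$$|\partial_h^2G(z)|\le C \tag{3.11}$$
for all unit vectors $z,h$ with $h$ supported in one vertex class. Indeed, homogeneity extends (3.11) to every $z\ne0$, and $G$ vanishes on the line $\mathbb Rh$.

**Step 2: A model on disjoint trees.** Let $\mathcal S$ be a family of disjoint balls of a common integer radius $r$, with $1\le r\le3^N$. Put
$$G^{\mathcal S}(z)=\sum_{S\in\mathcal S}\ \sum_{ij\subset S}z_iz_j\,\chi_{ij}^S(z).$$
We show that $G^{\mathcal S}$ satisfies (3.11). By continuity of its second derivatives, we may assume that $z_S\ne0$ for every $S\in\mathcal S$.

Let $S=B(c,r)\in\mathcal S$. The girth exceeds $4r$, so $S$ induces a tree whose distances agree with those of the graph. For $w\in S$ put
$$b_w(z)=\sum_{ij\subset S:\ w\in H_{ij}}z_iz_j .$$
The contribution of $S$ to $G^{\mathcal S}$ equals $\psi(m_S/m)\,g_S$, where
$$g_S=b_c+q_S,\qquad q_S(z)=\frac1{m_S(z)}\sum_{w\in S}z_w^2\,(b_w-b_c)(z).$$

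Only edges on the path from $c$ to $w$ occur in $b_w-b_c$. Thus $|(b_w-b_c)(\zeta)|\le|\zeta_S|^2$ for every complex vector $\zeta$. For complex $t$ with $|t|\,|h_S|\le|z_S|/4$,
$$|m_S(z+th)|\ge\tfrac7{16}|z_S|^2,\qquad\text{and so}\qquad|q_S(z+th)|\le C|z_S|^2 .$$
Cauchy's estimates give $|\partial_h^kq_S(z)|\le C|z_S|^{2-k}|h_S|^k$ for $k=0,1,2$.

The degree bound gives $|b_c(z)|\le d|z_S|^2$ and $|\partial_hb_c(z)|\le d|z_S||h_S|$. Moreover, $\partial_h^2b_c=0$, because $h$ is supported in one class. Therefore
$$|g_S|\le Cd|z_S|^2,\qquad|\partial_hg_S|\le Cd|z_S||h_S|,\qquad|\partial_h^2g_S|\le C|h_S|^2. \tag{3.12}$$

Put $a_S=1+|h_S|/|z_S|$. For $k=1,2$, one has $|\partial_h^k\log(m_S/m)|\le Ca_S^k$ at $z$. By (3.10) and the chain rule,
$$|\partial_h^k\,\psi(m_S/m)|\le Ca_S^k/d,\qquad k=1,2 .$$
The factor $1/d$ cancels the factor $d$ in (3.12). The product rule gives
$$\big|\partial_h^2\big(\psi(m_S/m)\,g_S\big)\big|\le C\big(|z_S|^2+|h_S|^2\big).$$
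Summing over the disjoint sets $S$ proves (3.11) for $G^{\mathcal S}$.

**Step 3: Choice of the trees.** Fix $z,h$ as in (3.11). Define a measure on the vertices by $\mu(w)=z_w^2+h_w^2$. Its total mass is $2$. Put $\varepsilon=N^{-1/3}$ and
$$A_n(w)=B(w,3r_n)\setminus B(w,r_n).$$
Call $w$ *$n$-bad* if $\mu(A_n(w))>\varepsilon^2$. Call it *$n$-heavy* if it is not $n$-bad and $\mu(B(w,r_n))\ge\varepsilon$.

Let $\mathcal S_n$ be a maximal family of disjoint balls $B(c,r_n)$ with $n$-heavy centres. It has at most $2/\varepsilon$ members. Let $D_n$ consist of the $n$-bad vertices and the annuli $A_n(c)$ of the chosen centres. These annuli have total mass at most $2\varepsilon$.

For a fixed $w$, the sets $A_n(w)$ are disjoint. So $w$ is $n$-bad for at most $2/\varepsilon^2$ values of $n$. It follows that
$$\frac1N\sum_{n=1}^N\mu(D_n)\le\frac4{N\varepsilon^2}+2\varepsilon=6\varepsilon. \tag{3.13}$$

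**Step 4: Comparison with the model.** Let $\zeta=z+th$, where $t$ is complex and $|t|\le1/4$. Then $|\zeta_w|^2\le2\mu(w)$ and $|m(\zeta)|\ge7/16$. Since $\rho$ is entire,
$$|\chi_{ij}^{S'}(\zeta)-\chi_{ij}^S(\zeta)|\le C_d\,\mu(S'\setminus S),\qquad S\subset S'. \tag{3.14}$$
In particular, $|\chi_{ij}^S(\zeta)|\le C_d\,\mu(S)$. Compare the coefficients of $\zeta_i\zeta_j$ in $G_n(\zeta)$ and $G^{\mathcal S_n}(\zeta)$. There are three cases.

1. *The edge meets $D_n$.* Both coefficients have modulus at most $C_d$. By the Cauchy–Schwarz inequality, the sum of $|\zeta_i\zeta_j|$ over all such edges is at most $3d\sqrt{\mu(D_n)}$.

2. *The edge misses $D_n$, and $i\in S=B(c,r_n)\in\mathcal S_n$.* Then $j\in S$, since $j\notin A_n(c)$. Also $S\subset B(i,2r_n)\subset B(c,3r_n)$. By (3.14), the coefficients differ by at most $C_d\varepsilon^2$.

3. *The edge misses $D_n$, and $i$ lies in no chosen ball.* Then $i$ is at distance greater than $3r_n$ from every chosen centre. By maximality, $i$ is not $n$-heavy. It is not $n$-bad either, so $\mu(B(i,2r_n))\le2\varepsilon$. The coefficient in $G_n$ has modulus at most $C_d\varepsilon$, and the edge does not occur in the model.

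The sum of $|\zeta_i\zeta_j|$ over all edges is at most $2d$. Hence
$$|G_n(\zeta)-G^{\mathcal S_n}(\zeta)|\le C_d\big(\varepsilon+\sqrt{\mu(D_n)}\big).$$
By (3.13), the holomorphic function
$$t\mapsto\frac1N\sum_{n=1}^N\big(G_n-G^{\mathcal S_n}\big)(z+th)$$
has modulus at most $C_d\sqrt\varepsilon$ on the disc $|t|\le1/4$. Its second derivative at $0$ therefore has modulus at most $C_dN^{-1/6}$.

Choose $N$, depending only on $d$, so that this bound is at most $1$. Step 2 and $\psi(1)\ge1/2$ now give (3.11). $\square$

**Theorem 3.6.** *There are a separable Banach space $E$, a closed subspace $Y$ and a constant $c>0$ with the following property. For every $\delta\in(0,1)$, $E$ has an equivalent norm as in Theorem 3.4(iii) for which*
$$\Delta_E(\eta)\ge c\,\delta\qquad\text{for all }\eta\in(0,1). \tag{3.15}$$
*The order in $\delta$ is optimal. Indeed, every norm as in Theorem 3.4(iii), on any space, satisfies*
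$$\Delta_E(\eta)\le1-\frac{1-\delta}{1+\delta}(1-\eta)\le\eta+2\delta. \tag{3.16}$$

*Proof.* **Step 1: Finite-dimensional pieces.** For each degree $d$ in Lemma 2.6, choose a graph from that lemma with girth greater than $g(d)$ and with $n\ge2d$. Let $G$ be given by Lemma 3.5. Put
$$E_d=\mathbb R^I\times\mathbb R^{I'},\qquad Y_d=\{0\}\times\mathbb R^{I'},$$
with the Euclidean norms on $Y_d$ and $E_d/Y_d$. Then
$$F((u,y),v)=\langle y,v\rangle-G(u,v)$$
is an $M$-pairing. Give $E_d$ the norm $\|\cdot\|_\delta$ of Lemma 3.2, where $\tau=\delta/(2M)$.

For $i\in I$ and $j\in I'$, put
$$x_i=\big(e_i,(\sigma_{ij})_{j\in I'}\big),\qquad y_j=(0,e_j/\tau).$$
By Lemma 3.5(c), $v(x_i)=0$, so $\|x_i\|_\delta=1$. Since $G(0,\cdot)=0$, one has $v(y_j)=e_j$ and $\|y_j\|_\delta=1$. The formula for $J$ in Lemma 3.2, together with Lemma 3.5(c), gives $Jy_j=(0,\tau e_j)$. Consequently
$$\langle x_i,Jy_j\rangle=\tau\sigma_{ij}. \tag{3.17}$$

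Let $T_{ji}=\frac1{2d}(\sigma_{ij}-\frac dn)$. The absolute row and column sums of $T$ are at most $1$, and its Euclidean operator norm is at most $d^{-1/2}$. By (3.17),
$$\sum_{i,j}T_{ji}\langle x_i,Jy_j\rangle=\frac{\tau n}2\Big(1-\frac dn\Big)\ge\frac{\tau n}4 .$$
The families $(x_i)$ and $(Jy_j)$ both have norm $\sqrt n$. Thus $T$ has norm at least $\tau/4$ on $\ell_2^n(E_d)$.

**Step 2: The space.** Let $E$ be the $\ell_2$-sum of the spaces $(E_d,\|\cdot\|_\delta)$, and let $Y$ be the sum of the $Y_d$. By (3.2), two values of $\delta$ give norms on $E_d$ that are equivalent with constants independent of $d$. Hence they give equivalent norms on one space $E$.

In an $\ell_2$-sum, $J$ acts coordinatewise, and both $\varphi(x,y)$ and $\|Ux-Uy\|^2$ are additive. So (3.1) holds in $E$, and $Y$ and $E/Y$ are Hilbert spaces. The remaining properties in Theorem 3.4(iii) follow from Lemma 2.7 and Definition 2.1. Since $d$ is arbitrarily large, Step 1 gives (3.15) with $c=1/(8M)$.

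**Step 3: The upper bound.** Consider any norm as in Theorem 3.4(iii). Let $T$ be as in Definition 2.3, and let $x,y$ be unit vectors in $\ell_2^n(E)$. Put
$$a_j=1-\sum_i|T_{ij}|\ge0,\qquad b_i=1-\sum_j|T_{ij}|\ge0 .$$
Then
$$2-2\sum_{i,j}T_{ij}\langle x_j,Jy_i\rangle=\sum_{i,j}|T_{ij}|\,\varphi\big((\operatorname{sgn}T_{ij})x_j,y_i\big)+\sum_ja_j\varphi(x_j,0)+\sum_ib_i\varphi(0,y_i).$$
Apply (3.1) to each term, using that $U$ is odd. Write $Ux=(Ux_j)_j$ and $Uy=(Uy_i)_i$. The right side is at least
$$(1-\delta)\big(\|Ux\|^2+\|Uy\|^2-2\langle TUx,Uy\rangle\big)\ge(1-\delta)(1-\eta)\big(\|Ux\|^2+\|Uy\|^2\big).$$
By (3.1), each of $\|Ux\|^2$ and $\|Uy\|^2$ is at least $1/(1+\delta)$. Taking the supremum over $x$, $y$ and $T$ proves (3.16). $\square$

**Corollary 3.7.** *For every $\delta\in(0,1)$ there are a separable, uniformly convex and uniformly smooth UMD space $E$ and a homogeneous bijection $U$ of $E$ onto a Hilbert space such that (3.1) holds, and $U$, $U^{-1}$ are Hölder continuous on bounded sets. This space is fully curved but not uniformly curved. It is not isomorphic to a quotient of a subspace of a $\theta$-Hilbertian space for any $\theta>0$.*

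*Proof.* Take the space of Theorem 3.6. It is UMD by Theorem 3.4. The Hölder estimates follow from (2.4), (3.1) and homogeneity. The assertions about curvature follow from (3.15) and (3.16). The last assertion follows from Lemma 2.5. $\square$

In terms of the two projections, Theorem 3.4 takes the following form.

**Corollary 3.8.** *Let $E$ be UMD, and let $Y$ and $E/Y$ be isomorphic to Hilbert spaces. For every $\lambda>1$ there is an equivalent uniformly convex and uniformly smooth norm for which*
$$\lambda^{-1}\varphi(x,y)\le\varphi(\Pi x,\Pi y)+\varphi(Rx,Ry)\le\lambda\,\varphi(x,y),$$
$$\varphi(x,y)\le\lambda\,\varphi(y,x),\qquad\sqrt{\varphi(x_0,x_n)}\le\lambda\sum_{k=1}^n\sqrt{\varphi(x_{k-1},x_k)}$$
*for all points and all $n$. The value $\lambda=1$ is possible if and only if $E$ is isomorphic to a Hilbert space.*

*Proof.* Apply Theorem 3.4(iii) with $(1+\delta)/(1-\delta)\le\lambda$. By (2.3),
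$$\varphi(\Pi x,\Pi y)+\varphi(Rx,Ry)=\|Ux-Uy\|^2,$$
so the inequalities follow from (3.1). If $\lambda=1$, then $\varphi$ is symmetric. Thus $\langle x,Jy\rangle=\langle y,Jx\rangle$, and this form is an inner product inducing the norm. The converse follows from (1.1). $\square$

## 4. Conclusion

Up to renorming and constants, the Pythagorean estimate (1.3) characterizes the UMD twisted Hilbert spaces. In these spaces the variables of $\varphi$ can be interchanged at an arbitrarily small relative cost. The generalized projection onto $Y$ and the associated sunny generalized nonexpansive retraction then behave almost like complementary orthogonal projections, even when $Y$ has no closed linear complement, as in the Kalton–Peck space.

This behaviour does not require an interpolation structure. An error $\delta$ in (3.1) allows a limiting modulus of curvature of order $\delta$, and no larger.

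The norms obtained depend on $Y$ and $\delta$, and no claim is made about projections onto other convex sets. Theorem 3.4 concerns the coordinates (1.2). It does not describe all spaces in which some other change of variables makes $\varphi$ comparable to a squared Hilbert distance.
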